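# Monotone Decentralized File Allocation in an Optimal Number of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

A resource-directed algorithm is given for dividing a file among $N$ nodes whose costs are separable and strictly convex, with curvatures whose relative rates of change obey known bounds. As in the algorithm of Kurose and Simha, each node reports one marginal cost per iteration, measured at the allocation in force. Every iteration gives a feasible allocation, and the cost falls strictly until the optimum is reached. Measurements and arithmetic are assumed exact.

In the M/M/1 model with access rate $\lambda$ and service rate $\mu>\lambda$, at most a fraction $\epsilon$ of the file is misplaced after $O(1+\ln\frac{\mu}{\mu-\lambda}+\ln\ln\frac1\epsilon)$ iterations, for any $N$ and any communication costs. In the general model, let $R\ge1$ be a known bound on the distance that any node must travel, in units of the length over which its curvature is stable. The error is then reduced by a factor $e^{-L}\le 1/2$ in $O(R+L/\ln(2+L/R))$ iterations. In the worst case over $N$ and the costs, no deterministic monotone procedure improves on this by more than a constant factor.

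## 1. Introduction

A distributed system that tunes itself while running must operate under every allocation that it tries. It is therefore desirable that each trial allocation be feasible and be better than its predecessor. Kurose and Simha [1] obtained both properties for the file allocation problem by adapting Heal's planning procedure [3], in which a resource moves toward the agents of above-average marginal utility.

Their main theorem guarantees monotone convergence for stepsizes below an explicit bound. With the other parameters fixed, this bound is of order $\epsilon^2/N$, where $\epsilon$ is their stopping tolerance, and it vanishes in heavy traffic. They ask for a less restrictive stepsize and propose the use of curvature information. They also observe in simulation that the number of iterations hardly grows with $N$.

In this paper we determine how fast a feasible and monotone procedure can be. Our algorithm sends the same messages as that of [1], but it remembers them and infers safe stepsizes from them. For the model of [1] it needs at most

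$$13+98\ln\frac{\mu}{\mu-\lambda}+3\log_2\log_2\frac1\epsilon \tag{1}$$

iterations to leave at most a fraction $\epsilon\le1/4$ of the file misplaced.

The analysis applies to separable convex costs whose curvature changes at a known bounded relative rate. For this class, the worst-case number of iterations of the best deterministic monotone procedure is

$$\Theta\left(R+\frac{\ln(1/\epsilon)}{\ln\bigl(2+R^{-1}\ln(1/\epsilon)\bigr)}\right). \tag{2}$$

Here $\epsilon\le1/2$ is the required reduction in error, $R\ge1$ is a known bound on the scaled distance to the optimum, and the worst case includes the choice of $N$. The closest earlier bounds for descent methods contain the *product* of a distance and $\ln(1/\epsilon)$.

Sections 2 and 3 review planning procedures and earlier rates of convergence. Section 4 formulates the model. Section 5 presents the algorithm and its properties, section 6 describes the lower bounds, and section 7 concludes. The formal statements and their proofs are collected in the appendix.

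## 2. Price-Directed and Resource-Directed Procedures

In a *price-directed* procedure, a price is announced and each agent reports the quantity that is best for it at that price. With a single resource, the clearing price can be found by bisection. However, each agent must be able to optimize its whole cost function, and the trial quantities need not form a feasible allocation.

In a *resource-directed* procedure, a feasible allocation is imposed and each agent reports its marginal cost there. Only local information is needed, and it may come from measurement rather than from a formula. If every imposed allocation must also lower the cost, an agent cannot simply try a distant quantity, since nothing yet observed guarantees an improvement.

Our algorithm is resource-directed, although it computes a price internally. The idea of a planner who accumulates past reports goes back to Malinvaud [4] and Weitzman [5]. We use the accumulated reports to decide how far each agent can safely move.

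## 3. Earlier Rates of Convergence

Put $K=\mu/(\mu-\lambda)$. In the model of [1], the largest and smallest curvatures differ by the factor $K^3$. The standard analysis of the projected gradient method therefore allows a stepsize independent of $\epsilon$ and $N$, and gives $O(K^3\ln(1/\epsilon))$ iterations. Gradient methods with communication between neighbors are studied in [6], [7], and second derivative algorithms in [8], [2].

For self-concordant functions, the damped Newton method needs a number of iterations proportional to the normalized initial excess cost, followed by a doubly logarithmic phase. Path-following reduces the first term to roughly its square root [9]. In heavy traffic this normalized cost can be of order $K$, so these bounds are polynomial in $K$.

Closest to our work is the box-constrained Newton method of Cohen, Madry, Tsipras and Vladu [10], found independently in [11]. Suppose that the Hessian is stable on unit boxes. The method reduces the excess cost by a factor $\epsilon$ in $O((R_\infty+1)\ln(1/\epsilon))$ iterations, where $R_\infty$ is the $\ell_\infty$ radius of the initial level set. Doikov [12] obtains a bound of the same product form, in a Euclidean norm, for quasi-self-concordant functions. These results do not need separability. We use separability and the single resource constraint to replace the product by a sum and to dispense with second derivatives.

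Faster dependence on distance is known when derivatives may be evaluated at points where the cost has not fallen. Examples are the accelerated methods of [13], [12] and the scaling algorithms for separable allocation [14]. They do not provide the monotonicity considered here.

Three of our ingredients are borrowed.

- The damped step in (6) below is a one-dimensional form of Doikov's gradient regularization [12].
- The observation that an incorrect price still gives correct information about one side of the market underlies the variable-fixing method of Bitran and Hax [15].
- The lower bounds use the adversary method of Nemirovski and Yudin [16]. Doubly logarithmic limits for root-finding, of which Theorem 7 is a version, are classical [17].

## 4. Model Formulation

Node $i$ holds a fraction $x_i\in[0,u_i]$ of the file, and an allocation is *feasible* if in addition $\sum_i x_i=1$. We minimize $C(x)=\sum_i f_i(x_i)$, the negative of the utility in [1]. Each $f_i$ is twice continuously differentiable. We use the following quantities.

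- $g_i=f_i'$ is the *marginal cost* of node $i$, and $h_i=f_i''>0$ is its *curvature*.
- $r_i$ is its *scale*, a known positive function on $[0,u_i]$ with $|r_i(y)-r_i(z)|\le|y-z|$.
- $d_i(y,z)=\bigl|\int_z^y dv/r_i(v)\bigr|$ is the *scaled distance* between $y$ and $z$.
- $\xi_i(q)$ is its *response* to a price $q$, that is, the minimizer of $f_i(y)-qy$ on $[0,u_i]$. It is continuous and nondecreasing in $q$.
- $x^*$ is the unique optimum. We fix a price $q^*$ with $\sum_i\xi_i(q^*)=1$, so that $x_i^*=\xi_i(q^*)$.
- $x^t$ is the allocation after $t$ iterations, and $R_0=\max_i d_i(x_i^0,x_i^*)$.

The costs are *admissible* if

$$|\ln h_i(y)-\ln h_i(z)|\le d_i(y,z)\qquad\text{for all } i,y,z. \tag{3}$$

For smooth costs this says $|f_i'''|\le f_i''/r_i$. A constant scale gives the quasi-self-concordant functions of [12]. The model of [1] has $u_i=1$ and

$$f_i(x)=\Bigl(C_i+\frac{k}{\mu-\lambda x}\Bigr)x,\qquad r_i(x)=\frac13\Bigl(\frac\mu\lambda-x\Bigr), \tag{4}$$

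where $C_i$ is a communication cost and $k>0$ weights the delay. Here $h_i$ is proportional to $(\mu/\lambda-x)^{-3}$, so (3) holds, and $R_0\le3\ln K$.

We measure error by the fraction of the file that is misplaced:

$$E_t=\sum_i(x_i^*-x_i^t)^+=\sum_i(x_i^t-x_i^*)^+ .$$

Note that $|x_i^t-x_i^*|\le E_t\le1$.

A *procedure* is given $N$, the $u_i$, the $r_i$, a feasible $x^0$, and numbers $H_i^0\ge h_i(x_i^0)$. These numbers may be arbitrarily crude, and they appear in none of our bounds. After observing every $g_i(x_i^t)$, the procedure deterministically chooses a feasible $x^{t+1}$. It is *monotone* if $C(x^{t+1})\le C(x^t)$ for all $t$ on every admissible instance.

The procedure is not given formulas for the $f_i$. If it knew the parameters in (4), only a scalar equation for $q^*$ would remain.

## 5. A Decentralized Algorithm with Memory

### 5.1 Algorithmic Approach

We call a quantity that node $i$ has held at some time a *record* of that node. Two nearby records give a secant slope, and by (3) this slope bounds the curvature near them. From each record we can therefore compute a point that is certain not to lie beyond the node's response to a given price.

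At each price, the node offers to move to the farthest such point, and the price is chosen so that the offers add up to the whole file. No node overshoots its response, and so the cost falls.

The records also account for the speed. An incorrect price may push a node away from its optimal quantity for many iterations. Because the ground it has covered is remembered, it can return in one.

### 5.2 Algorithm Statement

Fix $\beta\in(0,1/8]$ and put $\gamma=\beta/(1+\beta)$. The choice $\beta=1/8$ is always available.

1. *Initialization.* Take any feasible $x$, and let each record set $Z_i$ be empty.

2. *Iteration.* **DO**

   (a) Each node sends $x_i$ and $g_i(x_i)$ to all nodes, or to a central agent, and $x_i$ is added to $Z_i$.

   (b) For $z\in Z_i$, set $H_i(z)=H_i^0$ if $z$ is the only record. Otherwise set
   $$H_i(z)=\min_{w\in Z_i,\ 0<|w-z|<r_i(z)}\ \frac{g_i(w)-g_i(z)}{w-z}\cdot\frac1{1-|w-z|/r_i(z)}. \tag{5}$$

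   (c) For a price $q$, put $p=q-g_i(z)$. The *reach* $\rho_i(z,q)$ is the point of $[0,u_i]$ nearest to
   $$z+\operatorname{sgn}(p)\min\Bigl\{\gamma r_i(z),\ \frac{|p|}{H_i(z)+|p|/r_i(z)}\Bigr\}. \tag{6}$$
   The *offer* of node $i$ is
   $$Y_i(q)=\begin{cases}\max\{\rho_i(z,q):z\in Z_i,\ g_i(z)\le q\}&\text{if } q\ge g_i(x_i),\\ \min\{\rho_i(z,q):z\in Z_i,\ g_i(z)\ge q\}&\text{if } q\le g_i(x_i).\end{cases}$$

   (d) Let $\bar q=\inf\{q\ge\min_i g_i(x_i):\sum_iY_i(q)\ge1\}$. Using the one-sided limits of the offers, set
   $$x_i=(1-\theta)Y_i(\bar q-)+\theta Y_i(\bar q+),$$
   with $\theta\in[0,1]$ chosen so that $\sum_i x_i=1$.

   **UNTIL** the allocation is unchanged or the allotted iterations are spent.

Steps (b) to (d) use only stored numbers and need no further messages. For a single record and small $p$, (6) is approximately Heal's step, with stepsize $1/H_i$ and with the price in place of the average marginal cost.

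### 5.3 Algorithm Properties: Feasibility, Monotonicity and Convergence

The first property is feasibility (Theorem 1). The second is monotonicity (Theorem 2): each iteration strictly lowers the cost unless the allocation is already optimal, and $E_t$ never increases. Moreover,

$$C(x^t)-C(x^*)\le\Bigl(\max_i g_i(x_i^0)-\min_i g_i(x_i^0)\Bigr)E_t, \tag{7}$$

so our bounds on $E_t$ also bound the excess cost.

The third property is a global rate of convergence (Theorem 3):

$$E_t\le(4\beta)^{\,t-2-4R_0/\beta}\,E_0 . \tag{8}$$

With $\beta=1/8$, the error is reduced by a factor $\epsilon$ in $\lceil2+32R_0+\log_2(1/\epsilon)\rceil$ iterations, and no knowledge of $R_0$ is needed. If a bound $R\ge\max(1,R_0)$ and the target $\epsilon$ are known, a suitable $\beta$ gives the upper bound in (2).

Finally, convergence becomes superlinear once $E_t$ is small compared with every scale (Theorem 4). For the costs (4), this gives (1). The bound involves neither $N$, nor $k$, nor the communication costs, which provides a rigorous counterpart to the insensitivity to $N$ observed in [1].

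### 5.4 Generalization to Other Queueing Models

Suppose that $f_i$ is an affine function plus a sum of terms $a/(s-x)$, with $a>0$ and $s\ge s_i>u_i$. Then (3) holds with $r_i(x)=(s_i-x)/3$. By the Pollaczek–Khinchine formula, this includes M/G/1 nodes. It also includes nodes at which an access passes through several M/M/1 servers in series.

The service rates may differ between nodes, and only a lower bound $s_i>u_i$ on each capacity need be known. For such costs,

$$R_0=3\max_i\Bigl|\ln\frac{s_i-x_i^0}{s_i-x_i^*}\Bigr| .$$

## 6. Lower Bounds

Our lower bounds hold even if the procedure observes $f_i$ and $h_i$ as well as $g_i$ at each allocation.

The term $R$ in (2) is forced by monotonicity. Take two identical M/M/1 nodes, with the whole file at one of them. We show that a monotone procedure can at most double the spare capacity of the loaded node in one iteration (Theorem 5). A longer step would raise the cost on another admissible instance that the procedure cannot yet distinguish from this one.

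The second term in (2) is necessary for all procedures, monotone or not (Theorem 6). The construction uses many nodes of very different scales. Uncertainty about a large node hides the price so well that the procedure does not know where to examine a smaller one. Thus a doubly logarithmic dependence on $\epsilon$, uniform in $N$, is impossible without some restriction on the scales.

Lastly, fix the scale in (4), with $\lambda<\mu\le2\lambda$. Theorems 5 and 7 show that (1) is optimal up to a constant factor among monotone procedures that must handle all admissible costs of this scale.

## 7. Conclusions and Future Work

We have shown that the messages of the Kurose–Simha algorithm suffice for feasible and strictly monotone convergence at a rate independent of $N$. For admissible costs, the rate is the best possible for deterministic monotone procedures in the worst case. We have not tried to optimize the constants.

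Several questions remain.

- Secant slopes over short intervals are sensitive to noise. A version for estimated marginal costs would need a different curvature estimate.
- The algorithm stores every report and uses system-wide communication. Bounded memory and communication between neighbors only are not treated.
- The proofs use separability and a single resource constraint, so they do not cover the multiple-copy model of [1].
- The lower bound for (2) is a worst case over $N$. The complexity for each fixed $N$ is not determined here.

## 8. Appendix: Mathematical Derivations

Theorems 1 to 4 concern the algorithm of section 5.2 on an admissible instance. We omit the index $i$ when discussing one node, and write $x^+$ for the result of an iteration. Each statement about upward moves has a mirror image for downward moves, with the same proof.

**LEMMA 1:** If $|y-z|\le\kappa r(z)$ with $\kappa<1$, then

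$$(1-\kappa)h(z)\le h(y)\le\frac{h(z)}{1-\kappa}.$$

For $y\ne z$, the same bounds hold for the slope $(g(y)-g(z))/(y-z)$. Also $d(y,z)\ge\ln(1+|y-z|/r(z))$.

**PROOF:** At distance $v$ from $z$, the scale lies between $r(z)-v$ and $r(z)+v$. Integration gives

$$\ln(1+|y-z|/r(z))\le d(y,z)\le-\ln(1-\kappa).$$

Now apply (3). The slope is an average of $h$ between $z$ and $y$. ∎

**LEMMA 2:** At every iteration the following hold.

(a) Adjacent records $z<z'$ satisfy $z'-z\le\beta\min\{r(z),r(z')\}$.

(b) $H(z)$ is defined, and $H(z)\ge h(z)$.

(c) $Y$ is nondecreasing, and $Y(q)$ lies between the current quantity $x$ and $\xi(q)$. So do $Y(q-)$ and $Y(q+)$.

**PROOF:** We claim that each gap between adjacent records is contained in $[w,w+\gamma r(w)]$ or $[w-\gamma r(w),w]$ for some record $w$. Subdividing a gap preserves this. By (6), a new largest record is at most $w+\gamma r(w)$ for some old record $w$, so the new gap has the property. A new smallest record is symmetric. At any point $v$ of such an interval, $r(v)\ge(1-\gamma)r(w)$. Its length is therefore at most $\gamma r(v)/(1-\gamma)=\beta r(v)$, which proves (a).

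By (a), the minimum in (5) is over a nonempty set. Lemma 1 then gives (b).

For (c), suppose $p=q-g(z)>0$, and put $\delta=\rho(z,q)-z\ge0$. By (6), $\delta\le p/(H(z)+p/r(z))$. Hence Lemma 1 and (b) give

$$g(z+\delta)-g(z)\le\frac{H(z)\,\delta}{1-\delta/r(z)}\le p .$$

Thus $z\le\rho(z,q)\le\xi(q)$. The case $p<0$ is symmetric, and for $p=0$ all three points coincide. Since $x$ is a record, $Y(q)$ lies between $x$ and $\xi(q)$. In particular, both formulas for $Y$ give $x$ at $q=g(x)$.

Each reach is continuous and nondecreasing in $q$. As $q$ increases, the set in the maximum grows and the set in the minimum shrinks, so $Y$ is nondecreasing. The claim about limits follows from the continuity of $\xi$. ∎

Our first theorem shows that step (d) can always be carried out.

**THEOREM 1:** Every iteration is well defined and gives a feasible allocation. Moreover $\min_i g_i(x_i)\le\bar q\le\max_i g_i(x_i)$, and $x_i^+$ lies between $x_i$ and $\xi_i(\bar q)$.

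**PROOF:** By Lemma 2(c), the offers sum to at most 1 when $q\le\min_i g_i(x_i)$. They sum to at least 1 when $q\ge\max_i g_i(x_i)$. So $\bar q$ lies in the stated range, and

$$\sum_iY_i(\bar q-)\le1\le\sum_iY_i(\bar q+).$$

Hence $\theta$ exists. Lemma 2(c) places $x_i^+$ between $x_i$ and $\xi_i(\bar q)$, and thus in $[0,u_i]$. ∎

Call an iteration *high* if $\bar q\ge q^*$, and *low* otherwise. A node is *in deficit* if $x_i<x_i^*$. We analyze high iterations through the deficits. Low iterations are handled by the mirror argument, since $E_t$ is also the sum of the surpluses.

**LEMMA 3:** In a high iteration, a node that is not in deficit does not fall into deficit. If a node is in deficit and $z<x^*$ is one of its records, then $x^+\ge\rho(z,q^*)>z$.

**PROOF:** The first claim follows from Theorem 1, because $\xi(\bar q)\ge x^*$.

For the second, $x^*>0$ implies $g(x^*)\le q^*$. So $g(x)$ and $g(z)$ are both less than $q^*$, and $Y(q)\ge\rho(z,q)$ for $q$ slightly below $q^*$. Therefore

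$$x^+\ge Y(\bar q-)\ge Y(q^*-)\ge\rho(z,q^*)>z.\qquad∎$$

**THEOREM 2:** If $x^t\ne x^*$, then $C(x^{t+1})<C(x^t)$. Also $E_{t+1}\le E_t$, and (7) holds.

**PROOF:** The function $f_i(y)-\bar qy$ is strictly convex, with minimizer $\xi_i(\bar q)$. By Theorem 1,

$$f_i(x_i^+)-f_i(x_i)\le\bar q\,(x_i^+-x_i),$$

with strict inequality if the node moves. The right sides sum to zero, so the cost falls strictly if any node moves.

In a high iteration, Lemma 3 with $z=x_i$ shows that every deficit shrinks and that no new one appears. If $x^t\ne x^*$, some node is in deficit, and it moves. Low iterations are symmetric. This proves the first two claims.

By Theorem 1, $g_i(x_i^+)$ lies between $g_i(x_i)$ and $\bar q$. The range of the marginal costs therefore never widens. Convexity gives $C(x^t)-C(x^*)\le\sum_i g_i(x_i^t)(x_i^t-x_i^*)$. The positive and negative parts of $x^t-x^*$ each sum to $E_t$, and (7) follows. ∎

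The next lemma measures the progress available from a record that has a close neighbor.

**LEMMA 4:** Let $0<\kappa\le\beta$. Let $z$ be a record with another record within distance $\kappa r(z)$. If $0<e\le\min\{x^*-z,\ \kappa r(z)\}$, then

$$\rho(z,q^*)\ge z+(1-\kappa)^4e\ge z+(1-4\kappa)e .$$

**PROOF:** Write $r=r(z)$ and $h=h(z)$. Lemma 1 gives $H(z)\le h/(1-\kappa)^2$ and

$$p=q^*-g(z)\ge g(z+e)-g(z)\ge(1-\kappa)he .$$

Since $1/r\le\kappa/e$, we obtain

$$\frac{p}{H(z)+p/r}=\frac1{H(z)/p+1/r}\ge\frac{e}{(1-\kappa)^{-3}+\kappa}\ge(1-\kappa)^4e .$$

The other term in (6) satisfies $\gamma r\ge\kappa r/(1+\kappa)\ge(1-\kappa)e$. Finally $z+e\le u$, so the restriction to $[0,u]$ does not affect the bound. ∎

We now show that all but $O(1+R_0/\beta)$ iterations contract the error.

**THEOREM 3:** Inequality (8) holds for all $t$. Let $R\ge\max(1,R_0)$ and $L=\ln(1/\epsilon)>0$. With $\beta=\frac18\min\{1,\sqrt{R/L}\}$, we have $E_t\le\epsilon E_0$ after $O(R+L/\ln(2+L/R))$ iterations.

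**PROOF:** Number the high iterations $1,2,\dots$. After the first of them, every node in deficit has at least two records. Indeed, a node that had never moved would have been in deficit during that iteration, and Lemma 3 would have moved it. By Lemma 2(a), each record $z$ of such a node has another record within $\beta r(z)$.

Call a node *far* if its largest record $z$ satisfies $z+\beta r(z)<x^*$. The function $z+\beta r(z)$ is increasing, so a node that is far has been far at all earlier times.

*(i). Counting the iterations with a far node.* In any high iteration after the first, apply Lemmas 3 and 4 to a far node, with $\kappa=\beta$ and $e=\beta r(z)$. Its largest record advances by at least $(7/8)^4\beta r(z)\ge0.58\,\beta r(z)$. By Lemma 1, this is a scaled distance of at least $\ln(1+0.58\beta)\ge\beta/2$.

Suppose that a node is far at the start of high iteration $j\ge2$. It has made $j-2$ such advances, and its remaining scaled distance to $x^*$ is at least $\ln(1+\beta)>\beta/2$. Therefore $(j-1)\beta/2<R_0$. So at most $1+2R_0/\beta$ high iterations either are the first or begin with a far node.

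*(ii). Contraction in the remaining iterations.* Consider any other high iteration and a node in deficit. Let $z$ be its largest record below $x^*$, and put $e=x^*-z\le x^*-x$. If $z$ is its largest record, then $e\le\beta r(z)$ because the node is not far. Otherwise the next record is at least $x^*$, and $e\le\beta r(z)$ by Lemma 2(a). Lemmas 3 and 4 now give

$$x^*-x^+\le4\beta e\le4\beta(x^*-x).$$

No new deficits appear, so $E_{t+1}\le4\beta E_t$.

The same count applies to low iterations. The error never increases, and (8) follows.

It thus suffices to make $\lceil2+4R/\beta+L/\ln(1/(4\beta))\rceil$ iterations. For $L\le R$, this is $O(R)$. For $s=L/R>1$, it is at most

$$3+\frac{32L}{\sqrt s}+\frac{L}{\ln(2\sqrt s)}=O\Bigl(\frac{L}{\ln(2+s)}\Bigr).\qquad∎$$

Near the optimum, recent records are close together and the slopes become more accurate.

**THEOREM 4:** Let $0<r_*\le\min_i r_i(x_i^*)$, and suppose $E_{t_0}\le\beta r_*/3$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Then for $j\ge1$,

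$$E_{t_0+2j-1}\le\frac{r_*}{12}\,2^{-F_{j+1}} .$$

For the costs (4), with $\beta=1/8$ and $\epsilon\le1/4$, we have $E_t\le\epsilon$ within the number of iterations given by (1).

**PROOF:** Let two successive high iterations start from $x^{t'}$ and $x^t$, where $t_0\le t'<t$. We may assume $E_{t'}>0$. Put $\kappa=3E_{t'}/r_*\le\beta$.

Consider a node in deficit at time $t$, and let $z$ be its quantity then. It held some quantity $w\ne z$ between times $t'$ and $t$. Otherwise it would have been in deficit at time $t'$ without moving, contrary to Lemma 3.

Both $w$ and $z$ are within $E_{t'}$ of $x^*$, and $r(z)\ge r_*-E_{t'}\ge2r_*/3$. So $|w-z|$ and $e=x^*-z$ are both at most $\kappa r(z)$. Lemmas 3 and 4 give

$$E_{t+1}\le4\kappa E_t=\frac{12}{r_*}E_{t'}E_t .$$

Let $\eta_n$ be $12/r_*$ times the error at the start of the $n$th high iteration from time $t_0$ on. Then $\eta_1,\eta_2\le1/2$. For $n\ge2$, the same multiple of the error just after that iteration is at most $\eta_n\eta_{n-1}$. By induction it is at most $2^{-F_{n+1}}$, and this also holds for $n=1$. The same is true of low iterations. Among any $2j-1$ iterations, at least $j$ are of one type, which proves the first claim.

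For (4), take $r_*=1/(3K)$, and recall that $R_0\le3\ln K$ and $E_0\le1$. By (8), the hypothesis holds at

$$t_0=\lceil2+96\ln K+\log_2(72K)\rceil\le10+98\ln K .$$

Let $\varphi$ be the golden ratio, so that $F_{j+1}\ge\varphi^{j-1}$. It suffices to take $j=1+\lceil\log_\varphi\log_2(1/\epsilon)\rceil$, and then $2j-1\le3+3\log_2\log_2(1/\epsilon)$. ∎

We turn to the lower bounds. From here on, a procedure may observe $f_i$, $g_i$ and $h_i$ at each allocation.

**THEOREM 5:** Take $N=2$, the costs (4) with $C_1=C_2$, and $x^0=(1,0)$. Every monotone procedure needs at least

$$\log_2K-2\ \ge\ \frac{R_0}{3\ln2}-2$$

iterations to reach $E_t\le E_0/2=1/4$. This remains true if the procedure is told $R_0$ and need only be monotone on instances with no larger initial distance.

**PROOF:** Put $\sigma=\mu/\lambda-1$ and $y=x_2$. Up to an additive constant and a positive factor, the cost is

$$\Phi(y)=\frac1{\sigma+y}+\frac1{1+\sigma-y}.$$

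Both $\Phi$ and $\Phi''$ decrease on $[0,1/2]$, and the optimum is $y=1/2$.

Suppose that $y_0,\dots,y_t$ are all below $1/4$. By monotonicity, $y_0\le\dots\le y_t=z$. Form a second instance by replacing $f_1$ to the left of $1-z$, and $f_2$ to the right of $z$, with their second-order Taylor polynomials at those points. This instance is admissible, since its curvatures are constant on the new pieces. Its optimum is $z+|\Phi'(z)|/\Phi''(z)\le1/2$, so its initial distance is no larger.

The two instances give the same observations, and hence the same $y_{t+1}$. If $\Delta=y_{t+1}-z>0$, monotonicity on the second instance requires $\Phi'(z)\Delta+\Phi''(z)\Delta^2/2\le0$. Therefore

$$\Delta\le\frac{2|\Phi'(z)|}{\Phi''(z)}\le\frac{2(\sigma+z)^{-2}}{2(\sigma+z)^{-3}}=\sigma+z .$$

Thus $\sigma+y_t$ at most doubles in each iteration. Reaching $y_t\ge1/4$ requires $2^t\ge1+1/(4\sigma)\ge K/4$. ∎

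In this example $R_0=3\ln(1+1/(2\sigma))$, which takes every positive value as $\sigma$ varies.

For the last two theorems, fix a smooth function $\psi$ with compact support in $(-1,1)$, with $\psi=1$ on $[0,1/2]$ and $\int\psi=0$. Let $\Gamma\ge1$ bound $|\psi'|$ and $|\psi''|$.

**THEOREM 6:** There is an absolute constant $A$ with the following property. For every $R\ge1$, every integer $T\ge1$ and every procedure, there is an admissible instance with $R_0\le R$ on which

$$E_t\ge(2+T/R)^{-AT}\qquad\text{for all } t\le T .$$

**PROOF:** *(i). The base instance.* Put $m=2T+1$, and let $M$ be the power of two in $[2m,4m)$. Let $b\ge8$ be a power of two, to be chosen below, and put $B=(36\Gamma b^3)^2$.

For $\ell=0,\dots,m$, the *centers* of level $\ell$ are the $b^\ell$ prices

$$\sum_{n=1}^{\ell}\omega_nB^{-n},\qquad\omega_n\in\{0,\dots,b-1\}.$$

Call this set $P_\ell$, and define

$$\delta_\ell=\tfrac12B^{-\ell},\qquad p_\ell=bB^{-\ell},\qquad w_\ell(q)=\frac{2^\ell p_\ell}{p_\ell+\operatorname{dist}(q,P_\ell)} .$$

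The *cell* of a level-$\ell$ center $c$ is $(c-\delta_\ell,c+\delta_\ell)$. The cells of one level are disjoint. The *descendants* of $c$ are the centers obtained by appending digits, and they lie in $[c,c+p_{\ell+1}]$.

Divide the cells of level $\ell$, in order, into groups of $\min(M,b^\ell)$, and create one node for each group. Let $J$ be the smallest closed interval containing the group. The node has response and scale

$$\xi(q)=\int_{J\cap(-\infty,q]}w_\ell(v)\,dv,\qquad r=2^\ell p_\ell/8 .$$

Thus $u=\int_Jw_\ell$, the marginal cost $g$ is the inverse of $\xi$ on $J$, and we take $f(0)=0$. The derivative of $\ln h$ with respect to quantity has magnitude $|\xi''|/(\xi')^2$. This equals $1/(2^\ell p_\ell)$ almost everywhere, so (3) holds.

Write $S$ for the sum of all responses. Let the total amount of resource be $S(0)$, and start from the responses to price 0. Since $S(0)\le\sum_\ell2^\ell\delta_\ell\le1$, rescaling all quantities and scales to a total of 1 can only increase the errors. It leaves scaled distances unchanged, so we may ignore it. Take $H_i^0$ to be twice the largest curvature of node $i$.

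*(ii). Bounding the distance.* The scaled length of a node's whole interval is

$$\frac ur=8\int_J\frac{dv}{p_\ell+\operatorname{dist}(v,P_\ell)} .$$

Say that the gap between consecutive centers has order $n$ if passing it resets the last $n$ digits to zero. Such a gap has length at most $B^{n-\ell}$. It contributes at most $1/b$ to the integral if $n=0$, and at most $2n\ln B$ if $n\ge1$. The two ends of $J$ together contribute at most $1/b$.

Because $M$ and $b$ are powers of two, a group contains at most $M/b^n$ gaps of order $n$ or more. The integral is therefore at most

$$\frac Mb+\frac{2M\ln B}{b-1}\le\frac{4M\ln B}{b}.$$

Hence $R_0\le128\,m\ln B/b$, wherever the optimum lies. Choose the least $b$ for which this bound is at most $R$. Since $\ln B=O(\sqrt b)$, we have $b=O((2+T/R)^2)$, and so

$$\ln B=O(\ln(2+T/R)). \tag{9}$$

*(iii). Moving the optimal price.* Suppose that a level-$\ell$ center $c$ is an optimal price. Suppose also that levels $\ell$ and above are unaltered, and that at each level $n<\ell$ the responses have slope at most $2^{n+1}$. Let $c'$ be any descendant of $c$, and put $a=S(c')-S(c)\ge0$.

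The price intervals of the nodes of one level do not overlap. So levels $0,\dots,\ell$ contribute at most $2^{\ell+2}p_{\ell+1}$ to $a$.

For $v\in[c,c+p_{\ell+1}]$, a nearest center of level $\ell+n$ is one of the $b^n$ descendants of $c$ at that level. That level therefore contributes at most

$$2^{\ell+n}p_{\ell+n}\cdot b^n\cdot2\ln(1+B^{n-1})\ \le\ 2^\ell B^{-\ell}\cdot2b\ln B\cdot n\,(2b/B)^n .$$

Summing over $n\ge1$ and using $\ln B\le\sqrt B$, we get

$$a\le2^\ell B^{-\ell}\,\frac{9b^2\ln B}{B}\le\frac{2^\ell B^{-\ell}}{4\Gamma b}.$$

Now subtract $a\,\psi((q-c)/\delta_\ell)$ from the response of the node that owns the cell of $c$. Since $0\le c'-c\le\delta_\ell/2$, the total response at $c'$ becomes $S(c)$. So $c'$ is now an optimal price.

This alteration changes $\xi'$ by at most $a\Gamma/\delta_\ell\le2^\ell/(2b)$. It changes $\xi''$ by at most $a\Gamma/\delta_\ell^2\le2^\ell/p_\ell$. Within the cell we therefore have

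$$2^{\ell-1}\le\xi'\le2^{\ell+1},\qquad\frac{|\xi''|}{(\xi')^2}\le\frac8{2^\ell p_\ell}=\frac1r .$$

The instance remains admissible, and $u$ and the bounds $H_i^0$ remain valid.

Say that an allocation *visits* a cell if the marginal cost of the cell's owner, at that allocation, lies in the cell. At allocations that do not visit the altered cell, $g$ and $h$ are unchanged. So is $f$, by integration by parts and $\int\psi=0$.

*(iv). The adversary.* The adversary draws the digits $\omega_1,\omega_2,\dots$ independently and uniformly, as it needs them. They determine a path with one cell at each level.

When the procedure has chosen $x^t$, exactly $\ell_t$ digits have been drawn. The path's center at level $\ell_t$ is an optimal price, and its cell has not been visited by $x^0,\dots,x^{t-1}$. This holds initially with $\ell_0=0$.

The adversary draws further digits until it reaches a level $\ell_{t+1}>\ell_t$ whose cell on the path has not been visited by $x^0,\dots,x^t$. It moves the optimal price to that center by (iii), and then answers at $x^t$. All earlier answers remain correct. The adversary *fails* if it runs out of levels at one of the times $t=0,\dots,T$.

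Failure requires that at least $m-T=T+1$ levels be passed over. A level $j$ is passed over only if some $x^t$ with $\ell_t<j$ visits its cell on the path.

Given the history up to the choice of $x^t$, that cell is uniformly distributed over $b^{j-\ell_t}$ consecutive cells. These either belong to one node or form a union of whole groups of size $M$. The allocation $x^t$ visits at most one cell of each node. Thus the probability of a visit is at most $b^{-(j-\ell_t)}+1/M$. Summing over $j$ and $t$, the expected number of levels passed over is at most

$$(T+1)\Bigl(\frac1{b-1}+\frac mM\Bigr)\le(T+1)\Bigl(\frac17+\frac12\Bigr)<T+1 .$$

So the adversary does not fail for some choice of digits.

In the resulting instance, the optimal price is the center of a cell, at some level $\ell\le m$, which none of $x^0,\dots,x^T$ visits. The response of its owner has slope at least $2^{\ell-1}$ on that cell. Hence $E_t\ge2^{\ell-1}\delta_\ell\ge B^{-m}/4$ for all $t\le T$. Together with (9), this proves the theorem. ∎

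We can now deduce the lower bound in (2). Suppose that $T$ iterations always give $E_T\le e^{-L}E_0$ when $R_0\le R$. Since $E_0\le1$, Theorem 6 gives $L\le AT\ln(2+T/R)$. Either $T\ge L$, or this inequality gives $T\ge L/(A\ln(2+L/R))$. For monotone procedures and $e^{-L}\le1/2$, Theorem 5 and $T\ge1$ also give $T=\Omega(R)$. With Theorem 3, this establishes (2).

The final theorem accounts for the last term of (1).

**THEOREM 7:** Let $N=2$, $u_i=1$, $x^0=(1,0)$, and take any scales $r_i\le1$. This includes the scale in (4) when $\lambda<\mu\le2\lambda$. There is an absolute constant $A$ such that, for every $T$ and every procedure, some admissible instance has $E_t\ge\exp(-A\,3^T)$ for all $t\le T$.

**PROOF:** Begin with $f_1(x)=f_2(x)=x^2/2$ and $H_i^0=2$. The optimal value of $x_1$ is the root of $G(y)=g_1(y)-g_2(1-y)$. Put

$$c_0=\tfrac12,\qquad\delta_0=\tfrac14,\qquad\delta_{t+1}=\frac{\delta_t^3}{9\Gamma}.$$

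When $x^t$ is chosen, we maintain that $c_t$ is the root and that $(c_t-\delta_t,c_t+\delta_t)$ contains no earlier value of $x_1$. We also maintain $1/2\le h_1\le3/2$.

Consider the two open intervals of radius $\delta_{t+1}$ centered at $c_t+\delta_{t+1}$ and $c_t+3\delta_{t+1}$. They are disjoint and lie within the current interval. One of them misses $x_1^t$, and we call its center $c_{t+1}$.

Put $a=G(c_{t+1})$. Since $0<G'\le3$, we have $0\le a\le9\delta_{t+1}$. Subtract $a\,\psi((y-c_t)/\delta_t)$ from $g_1$, and then answer at $x^t$. The root becomes $c_{t+1}$. No earlier observation changes, because $\psi$ is supported in $(-1,1)$ and has integral zero.

This step changes $h_1$ by at most $\delta_t^2$ and $h_1'$ by at most $\delta_t$. As $\sum_t\delta_t\le1/2$, we always have $1/2\le h_1\le3/2$ and $|h_1'|\le1/2\le h_1/r_1$. So the instance is admissible.

After time $T$, each of $x_1^0,\dots,x_1^T$ is at least $\delta_{T+1}$ from the optimum. The recurrence for $\delta_t$ gives $\ln(1/\delta_{T+1})=O(3^T)$. ∎
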